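# Scheduled Relaxation Jacobi method: nearly optimal convergence for smooth non-linear elliptic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Scheduled Relaxation Jacobi (SRJ) method accelerates the Jacobi iteration through a prescribed sequence of weights, without storing earlier iterates. For the Poisson equation with $N$ points per dimension, Chebyshev weights lower the number of sweeps from order $N^2$ to order $N$. We prove that, up to logarithms, explicit weights achieve the same for smooth non-linear problems, including fully non-linear systems. We treat central differences on a periodic box or on a slab with Dirichlet walls. We assume that the principal part is symmetric and positive, and that the parabolic flow issuing from the initial guess stays smooth and tends to a linearly stable solution. Then, for large $N$ and in exact arithmetic, a tolerance $\varepsilon$ in the maximum norm is reached in $N(\log N)^{c}+O(N\log(1/\varepsilon))$ sweeps, where $c$ depends only on the dimension. The power of $N$ is optimal, and the initial guess need not be close to the solution. For periodic model equations of Lichnerowicz, capillarity and Monge–Ampère type, the assumptions hold for every smooth admissible guess.

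## 1. Introduction

Many equilibrium problems in physics and geometry lead to elliptic partial differential equations (ePDEs) that are non-linear. After discretization, the simplest way to solve them is to subtract a multiple of the residual from the current approximation, at all grid points simultaneously. This Jacobi relaxation is easy to parallelize, but it needs on the order of $N^2$ sweeps with $N$ points per dimension.

Yang and Mittal [1] obtained large gains by cycling through a fixed list of over- and under-relaxation weights, which defines the SRJ method. Adsuara, Cordero-Carrión, Cerdá-Durán and Aloy [2] (ACCA henceforth) computed schemes with up to 15 levels and observed iteration counts roughly proportional to $N$. For a given cycle length, the best weights were later identified [3] with the Chebyshev parameters of Richardson's method [4]. Stable orderings of these parameters are due to Lebedev and Finogenov [5], and their partial products were studied further in [6]. ACCA name non-linear systems among the aims of the method, but all these analyses concern a fixed linear operator.

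The non-linear case is different in kind. A count of order $N$ relies on weights of order $N^2$. The growth that they cause must be cancelled by other sweeps, although the Jacobian changes in between. For gradients of smooth strongly convex functions with condition number of order $N^2$, the silver schedule of Altschuler and Parrilo [7] needs about $N^{1.573}$ steps. No prescribed schedule does better on that class [8, 9], so bounds on the Hessian alone cannot give the Chebyshev count. Closer in spirit to our work, He and Jiang [10] protect a recursive schedule of Chebyshev type against non-linear errors by inserting shorter schedules around its long steps. These results concern gradient fields in Euclidean norms. A general ePDE has no energy, and it may lose ellipticity unless the second differences of every iterate are controlled pointwise.

In this paper we prove that explicit SRJ schemes solve smooth non-linear elliptic systems in $N(\log N)^c+O(N\log(1/\varepsilon))$ sweeps. The result holds for large $N$, on a periodic box or a slab, for systems with a symmetric positive principal part. The condition on the initial guess is that the continuum limit of the plain Jacobi iteration converges smoothly from it to a linearly stable solution. To our knowledge, no bound $N^{1+o(1)}$ was known for prescribed weights and quasilinear or fully non-linear equations.

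The proof rests on two observations. First, raising Chebyshev-type weights to a power slightly below one damps every stretch of the cycle, even for slightly complex eigenvalues, and costs only a factor 4 in speed. Second, the repeated feedback of non-linear errors within a cycle can be summed one binary scale at a time. This summation resembles the scaling argument of [11] for inverse-square interactions. The ordering of the weights is a variant of that in [5], and viewing a cycle as a long time step is the idea of super-time-stepping [12]. We also use comparison with a smooth solution [13], freezing of coefficients [14] and exponential weights [15].

We define the schemes in Sect. 2 and establish the two observations in Sect. 3. Sect. 4 contains a convergence theorem that does not refer to any particular discretization. We apply it to finite differences in Sect. 5, where Theorems 2 and 3 are the main results. Examples follow in Sect. 6, and limitations are discussed in Sect. 7.

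## 2. SRJ schemes for non-linear problems

### 2.1. The problem and its discretization

Let $\Omega$ be the periodic box $\mathbb T^d$ or the slab $\mathbb T^{d-1}\times[0,1]$. We seek a vector-valued solution of

$$f(x,U,\nabla U,\nabla^2U)=0, \tag{1}$$

with prescribed values on the walls of the slab. To an initial guess $U_0$ we associate the flow

$$\partial_tU+f(x,U,\nabla U,\nabla^2U)=0,\qquad U(0)=U_0, \tag{2}$$

with the same wall values. We write the linearization of (1) at $U(t)$ as

$$\mathcal L(t)=-\sum_{i,j}a_{ij}\partial_i\partial_j+\sum_i b_i\partial_i+b_0,\qquad a_{ij}=a_{ji}.$$

Our assumptions are the following.

**(A1)** Problem (2) has a smooth solution on $\Omega\times[0,\infty)$, bounded together with each of its derivatives, and $U(t)\to U_*$ uniformly. The function $f$ is smooth near the closure of the range of $(x,U,\nabla U,\nabla^2U)$.

**(A2)** The matrices $a_{ij}$ are symmetric, and $\sum_{i,j}\xi_i\cdot a_{ij}\xi_j\ge a_0\sum_i|\xi_i|^2$ for a constant $a_0>0$.

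**(A3)** All eigenvalues of the linearization $\mathcal L_*$ at $U_*$, with zero wall values, have positive real part.

By interpolation, $U(t)\to U_*$ with all derivatives, and $U_*$ solves (1). On the slab, (A1) includes the usual compatibility conditions on $U_0$ at the walls.

We use the uniform grid with spacing $h=1/N$. Let $D_i^\pm$ and $D_i^0$ be the one-sided and centred differences, and put $D_{ii}=D_i^+D_i^-$ and $D_{ij}=D_i^0D_j^0$ for $i\ne j$. Replacing $\partial_i$ by $D_i^0$ and $\partial_i\partial_j$ by $D_{ij}$ at the interior nodes turns (1) into a system $F(u)=0$, and $\mathcal L(t)$ into a matrix $A(t)$. Functions on $\Omega$ are identified with their grid values.

Residuals and corrections belong to the space $X$ of grid functions vanishing on the walls, complexified when needed. It carries three norms, $\|v\|\le\|v\|_0\le\|v\|_1$:

- $\|v\|=(h^d\sum_x|v(x)|^2)^{1/2}$ is the discrete $L^2$ norm;
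- $\|v\|_0$ is the maximum norm;
- $\|v\|_1$ is the largest modulus of $v$ and of its first and second forward differences with stencil in $\Omega$.

We denote operator norms by $\|\cdot\|_{0\to1}$ and so on. Fix a constant $\Lambda_0\ge1$ such that $\Lambda:=\Lambda_0N^2\ge4\|A(t)\|_{0\to0}$ for all $t$ and $N$. A sweep with weight $\omega$ is

$$u\ \longleftarrow\ u-\frac{\omega}{\Lambda}F(u). \tag{3}$$

Any scaling of the equations, such as division by a variable diagonal coefficient, is regarded as part of $f$. For $\omega=1$, (3) is a damped Jacobi sweep and an explicit Euler step for (2).

### 2.2. The weights

Let $M=2^k$ with $k\ge2$. Write $n=2^{\nu_1}+2^{\nu_2}+\cdots$ with $\nu_1<\nu_2<\cdots$, and put $\nu(n)=\nu_1$. For $0<n<M$ we define

$$\theta_n=\frac\pi2\left(2^{-\nu_1}-2^{-\nu_2}+2^{-\nu_3}-\cdots\right),\qquad \hat\omega_n=\frac1{\sin^2\theta_n},\qquad \omega_n=\hat\omega_n^{\,1-1/k}. \tag{4}$$

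We also set $\theta_0=0$. An *$M$-cycle* consists of the sweeps with weights $\omega_1,\dots,\omega_{M-1}$, in this order. For $M=8$, the values of $\theta_n/\pi$ are $\frac12,\frac14,\frac14,\frac18,\frac38,\frac18,\frac38$. From (4) and $M^{2/k}=4$ we obtain

$$\frac\pi4\,2^{-\nu(n)}\le\theta_n\le\frac\pi2\,2^{-\nu(n)},\qquad \frac{\hat\omega_n}4\le\omega_n\le\hat\omega_n\le4\cdot4^{\nu(n)}\le M^2. \tag{5}$$

Call $[m,m+L]\subset[0,M]$ a *dyadic interval* if $L$ is a power of two dividing $m$. On such an interval the angles $\theta_j$, $m\le j<m+L$, coincide with $\theta_m+i\pi/L$, $0\le i<L$, up to order, signs and multiples of $\pi$. This follows by induction on $L$ from $\theta_{m+L/2}=\pi/L-\theta_m$.

In particular, the $\hat\omega_n$ are the numbers $\sin^{-2}(i\pi/M)$, $0<i<M$, whose sum is $(M^2-1)/3$. The time covered by one cycle therefore satisfies

$$\frac{M^2}{16\Lambda}\le\tau:=\frac1\Lambda\sum_{n=1}^{M-1}\omega_n\le\frac{M^2}{3\Lambda}. \tag{6}$$

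Thus the mean weight, which is the convergence performance index used by ACCA, is at least $M/16$.

## 3. Analysis of the parameters

### 3.1. Amplification factors of incomplete cycles

An error created at sweep $m$ reaches sweep $n$ multiplied by

$$G_{m,n}(\kappa)=\prod_{m<j<n}(1-\omega_j\kappa),\qquad 0\le m<n\le M,$$

where $\kappa$ stands for an eigenvalue of $A/\Lambda$. We begin with the inequality behind the exponent in (4).

**Lemma 1.** *Let $\alpha=1-1/k$ and $|\arg w|\le\pi/2$. Then $|1-w^\alpha|\le|1-w|$. If also $|w|\ge1$, then $|1-w^\alpha|\le e^{-1/(2k)}|1-w|$.*

*Proof.* For $0<a\le1$ write $a\log w=\xi+i\chi$. Then

$$a\frac{d}{da}|1-w^a|^2=2e^\xi\left[\xi(e^\xi-1)\cos\chi+\xi e^\xi(1-\cos\chi)+\chi\sin\chi\right].$$

The bracket is non-negative, since its first term is, $\xi e^\xi\ge-1$, and $\chi\sin\chi\ge1-\cos\chi$. This proves the first claim.

If $|w|\ge1$, the segment from $1$ to $w$ stays at distance at least $2^{-1/2}$ from the origin. Integrating the derivative of the power along it gives $|1-w^\alpha|\le\alpha2^{1/(2k)}|1-w|$, and $\alpha2^{1/(2k)}\le e^{-1/(2k)}$. ∎

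We work on the following complex enlargement of $[0,1/2]$:

$$S=\left\{\kappa:\ |\kappa|\le\frac12,\quad |\arg\kappa|\le\min\left(\frac12,\ \frac1{40k}+\frac1{8M|\kappa|^{1/2}}\right)\right\}\cup\{0\}.$$

**Lemma 2.** *Let $\ell=n-m$ and $\bar\omega=\max_{m<j<n}4^{\nu(j)}$, with $\bar\omega=0$ if $\ell=1$. There is an absolute constant $C$ such that, for $\kappa\in S$,*

$$|G_{m,n}(\kappa)|\le Ck^{16}\,\frac{1+\bar\omega/\ell^2}{1+\ell^2|\kappa|}, \tag{7}$$

$$|G_{0,M}(\kappa)|\le\frac1{1+M^2|\kappa|/64}. \tag{8}$$

*Proof.* Put $z=\kappa^{1/\alpha}$, $y=\arcsin\sqrt z$ and $x=\ell|z|^{1/2}$. Then

$$\omega_j\kappa=(\hat\omega_jz)^\alpha,\qquad |\arg z|\le2|\arg\kappa|\le1,\qquad |z|\le|\kappa|\le4\max(|z|,M^{-2}).$$

We compare $G_{m,n}$ with $\hat G_{m,n}=\prod_{m<j<n}(1-\hat\omega_jz)$.

*The gain.* Let $2^\nu$ be the least power of two with $(\pi/2)2^{-\nu}\le|z|^{1/2}$, so that $2^\nu<\pi|z|^{-1/2}$. By (5), $\hat\omega_j|z|\ge1$ whenever $2^\nu$ divides $j$. There are at least $x/\pi-1$ such indices in $(m,n)$, and Lemma 1 gives

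$$|G_{m,n}|\le e^{1/4-x/(2\pi k)}|\hat G_{m,n}|.$$

On the disc of radius $2^{-1/2}$ we have $|\arcsin'|\le\sqrt2$. Hence

$$2\ell|\operatorname{Im}y|\le\sqrt2\,x|\arg z|\le\frac{x}{14k}+\frac{\sqrt2}4 .$$

Together these inequalities yield

$$|G_{m,n}|\le2e^{-x/(12k)}\,e^{-2\ell|\operatorname{Im}y|}\,|\hat G_{m,n}|. \tag{9}$$

*Dyadic intervals.* Let

$$W_L(y)=\frac{\sin Ly}{L\sin y}=\frac{2^{L-1}}L\prod_{i=1}^{L-1}\sin\left(y+\frac{i\pi}L\right).$$

Use $\sin^2\theta-\sin^2y=\sin(\theta+y)\sin(\theta-y)$ and the description of the angles in Sect. 2.2. For a dyadic interval $[j,j+L]$ they give

$$\hat G_{j,j+L}=\frac{W_L(\theta_j+y)\,W_L(\theta_j-y)}{W_L(\theta_j)^2}.$$

Here $0\le\theta_j\le\pi/(2L)$, so $W_L(\theta_j)\ge2/\pi$. For every complex $y'$, both $|W_L(y')|$ and $|\sin Ly'|$ are at most $e^{L|\operatorname{Im}y'|}$. Since $L^2|z|\le\pi^2/4+L^2|z-\sin^2\theta_j|$, it follows that

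$$(1+L^2|z|)\,|\hat G_{j,j+L}|\le12\,e^{2L|\operatorname{Im}y|}. \tag{10}$$

*General intervals.* The case $\ell=1$ of (7) is trivial. Otherwise let $l\in(m,n)$ maximize $\nu$. Then $l-m$ and $n-l$ are at most $2^{\nu(l)}$. Starting from $l$, cut $[l,n]$ and $[m,l]$ into pieces whose lengths are the terms of the binary expansions of $n-l$ and $l-m$, in decreasing order. All pieces are dyadic, and each length occurs at most twice.

An interior cut point $j\ne l$ has $2^{\nu(j)}=L$, where $L$ is the length of the adjacent piece on the side of $l$. We attach the factor $|1-\hat\omega_jz|\le4(1+L^2|z|)$ to that piece. By (10), each piece then contributes at most $48e^{2L|\operatorname{Im}y|}$.

We use this bound for the pieces with $L^2|z|>1$, of which there are at most $2+2\log_2(1+x)$. In any other piece the weights add up to at most $6L^2$, by (5). It contributes at most $e^{6L^2|z|}$, and the product of these numbers is at most $e^{16}$. Including the factor with index $l$, we find

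$$|\hat G_{m,n}|\le C(1+x)^{12}(1+4\bar\omega|z|)\,e^{2\ell|\operatorname{Im}y|}.$$

Now $1+4\bar\omega|z|\le4(1+\bar\omega/\ell^2)(1+x^2)$ and $1+\ell^2|\kappa|\le5(1+x^2)$. Thus (7) follows from (9) and $(1+x)^{16}e^{-x/(12k)}\le Ck^{16}$.

*The whole cycle.* If $|z|\le\sin^2(\pi/M)$, then $\omega_j|\kappa|\le1$ for all $j$. Hence $|1-\omega_j\kappa|^2\le1-\omega_j|\kappa|/2$, and (6) gives $|G_{0,M}|\le e^{-M^2|\kappa|/64}$.

Otherwise $M^2|z|\ge8$ and $|\kappa|\le4|z|$. Since $\hat G_{0,M}=W_M(y)^2$, (9) gives $|G_{0,M}|\le2/(M^2|z|)$. In both cases (8) follows. ∎

### 3.2. Accumulation of errors within a cycle

A non-linear error is proportional to the weight of the sweep that creates it, and it produces new errors at all later sweeps. To sum this feedback, put $\beta=1/(16k)$ and define, recursively for $1\le n\le M$,

$$(\mathcal Ta)(n)=\sum_{0<m<n}\frac{4^{\nu(m)}a(m)}{(n-m)^2},\qquad Z(n)=\frac1{n^2}+\beta\,(\mathcal TZ)(n). \tag{11}$$

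In particular $\mathcal TZ\le Z/\beta$. Although the coefficients of $\mathcal T$ reach $M^2/4$, this logarithmically small $\beta$ is enough to control $Z$.

**Lemma 3.** *We have $Z(M)\le2/M^2$ and $\sum_{0<m<M}4^{\nu(m)}Z(m)\le16k$.*

*Proof.* Give a chain of integers $m=m_0<m_1<\dots<m_{p+1}=n$ the value

$$\prod_{i=0}^p(m_{i+1}-m_i)^{-2}\prod_{i=1}^p\beta4^{\nu(m_i)}.$$

For multiples $m<n$ of $2^j$, let $Z_j(m,n)$ be the total value of the chains whose interior points have $\nu<j$. Then $Z_0(m,n)=(n-m)^{-2}$ and $Z_k(0,M)=Z(M)$.

The inequality $i^{-2}(\ell-i)^{-2}\le2\ell^{-2}(i^{-2}+(\ell-i)^{-2})$ gives, after rescaling by $2^j$,

$$\sum_{m<l<n,\ 2^j\mid l}\frac{4^j}{(l-m)^2(n-l)^2}\le\frac8{(n-m)^2}.$$

Suppose that $Z_j(m,n)\le z_j(n-m)^{-2}$ for all admissible $m,n$. Split each chain counted by $Z_{j+1}$ at its $p$ points with $\nu=j$, and apply the last inequality $p$ times:

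$$Z_{j+1}(m,n)\le\sum_{p\ge0}\frac{(8\beta)^pz_j^{p+1}}{(n-m)^2}=\frac{z_j}{1-8\beta z_j}\cdot\frac1{(n-m)^2}.$$

We may therefore take $z_j=1/(1-8\beta j)$, and $z_k=2$. The second claim follows from the first, because (11) gives $M^2Z(M)\ge1+\beta\sum_{0<m<M}4^{\nu(m)}Z(m)$. ∎

## 4. Convergence analysis

### 4.1. Hypotheses

In this section $K\ge\max(2,\log\Lambda)$ is a parameter, which will later be a power of $\log N$. We write $a\lesssim b$ if $a\le K^Cb$ with $C$ depending only on $d$.

We call a matrix $A$ *regular on* a compact set $\Sigma\subset\mathbb C$ if

$$K^{-1}\|v\|_1\le\|v\|_0+\|Av\|_0\le K\|v\|_1,\qquad \|g(A)\|_{0\to0}\le K\max_\Sigma|g|$$

for all $v\in X$ and all entire functions $g$. This implies

$$\|g(A)\|_{1\to1}\lesssim\max_\Sigma|g|,\qquad \|g(A)\|_{0\to1}\lesssim\max_\Sigma(1+|\lambda|)|g|,\qquad \|Ag(A)\|_{1\to0}\lesssim\max_\Sigma|g|. \tag{12}$$

We use only the following properties of the discrete problem.

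**(H1)** For all $t$, $\|U'\|_1+\|U''\|_0\le K$ and $\|U'+F(U)\|_0\le K/\Lambda$. On the ball $\|u-U(t)\|_1\le1/K$ the map $F$ is continuously differentiable, and

$$\|F'(u)-A(t)\|_{1\to0}\le K\big(\|u-U(t)\|_1+1/\Lambda\big).$$

**(H2)** Each $A(t)$ is regular on $\Lambda S\cup\{|\lambda|\le K\}$.

**(H3)** The solution operator $E(t,s)$ of $v'+A(t)v=0$ satisfies $\|E(t,s)v\|\le Ke^{-2\mu(t-s)}\|v\|$ for $t\ge s$, where $1/K\le\mu\le1$.

**(H4)** $\|v\|_1\le K\Lambda\|v\|_0$, and $\|v\|_0\le\rho\|v\|_1+K\rho^{-d/2}\|v\|$ for $0<\rho\le1$.

We also introduce the notation

$$P_{m,n}(\lambda)=G_{m,n}(\lambda/\Lambda),\qquad \varphi=P_{0,M},\qquad \Psi(\lambda)=\frac{1-\varphi(\lambda)}\lambda,\qquad \|v\|_\tau=\frac{\|v\|_0}\tau+\|v\|_1 .$$

By (6), $1/\Lambda\le\tau$. If $\tau|\lambda|\le1$, then $|P_{m,n}|\le e$ and $\varphi=1-\tau\lambda+O(\tau^2|\lambda|^2)$. On $\Lambda S$, (8) gives $|\varphi|\le(1+\tau|\lambda|/32)^{-1}$.

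### 4.2. A single $M$-cycle

**Lemma 4.** *Let $\tau\le1/16$, and let $A$ be regular on a set $\Sigma\subset\Lambda S\cup\{\tau|\lambda|\le1\}$. Consider the cycle $u_{n+1}=u_n-\omega_nF(u_n)/\Lambda$, $0<n<M$, and put*

$$b=\min\{\|r'\|_0+\tau\|r''\|_1:\ r'+r''=F(u_1)\}.$$

*There is an absolute constant $C_1$ with the following property. If $\|F'(u)-A\|_{1\to0}\le\eta\le K^{-C_1}$ on the ball $\|u-u_1\|_1\le K^{C_1}b$, then $\sum_n\|u_{n+1}-u_n\|_1\le K^{C_1}b$, and*

$$\tau\|F(u_M)-\varphi(A)F(u_1)\|_\tau+\|u_M-u_1+\Psi(A)F(u_1)\|_\tau\lesssim\eta b. \tag{13}$$

*Proof.* By (6), $M^2\le\Lambda$, and so $k\le K$. Let $\ell=n-m$. We apply (7) on $\Lambda S$, and $|P_{m,n}|\le e$ where $\tau|\lambda|\le1$. Then (12) gives

$$\frac1\Lambda\|P_{m,n}(A)\|_{0\to1}\lesssim\frac1{\ell^2}+\frac{\bar\omega}{\ell^4}\le\frac1{(n-m)^2}+\sum_{m<l<n}\frac{4^{\nu(l)}}{(l-m)^2(n-l)^2}. \tag{14}$$

If $m=0$ or $n=M$, then $\bar\omega\le\ell^2$. In these two cases

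$$\max_\Sigma|P_{m,n}|\lesssim1,\qquad \|P_{m,n}(A)\|_{0\to1}\lesssim\Lambda/\ell^2. \tag{15}$$

Let $r_n=F(u_n)$, $a(n)=\|r_n\|_1/\Lambda$ and $g_n=r_{n+1}-r_n-A(u_{n+1}-u_n)$. Then

$$r_n=P_{0,n}(A)r_1+\sum_{0<m<n}P_{m,n}(A)g_m. \tag{16}$$

Suppose that $u_1,\dots,u_n$ lie in the ball. For $m<n$ we then have $\|g_m\|_0\le\eta\omega_ma(m)\le4\eta4^{\nu(m)}a(m)$. By (15) and $n^2\le16\Lambda\tau$, we also have $\|P_{0,n}(A)r_1\|_1\lesssim\Lambda b/n^2$. Hence, for an absolute $C$,

$$a(n)\le\frac{K^Cb}{n^2}+K^C\eta\,(\mathcal Ta+\mathcal T^2a)(n).$$

Choose $C_1$ so that $K^{C-C_1}\le\beta^2/4$ and $K^{C_1}\ge128kK^C$. If $a(m)\le2K^CbZ(m)$ for $m<n$, the same bound follows for $m=n$, because $\mathcal TZ+\mathcal T^2Z\le2Z/\beta^2$. For $n<M$, Lemma 3 now gives

$$\sum_{m\le n}\|u_{m+1}-u_m\|_1\le4\sum_{m\le n}4^{\nu(m)}a(m)\le K^{C_1}b.$$

So $u_{n+1}$ lies in the ball. By induction, the first claim holds and $\|g_m\|_0\lesssim\eta b\,4^{\nu(m)}Z(m)$ for all $m$. Using Lemma 3 again,

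$$\sum_m\|g_m\|_0\lesssim\eta b,\qquad \Lambda\sum_m\frac{\|g_m\|_0}{(M-m)^2}\lesssim\frac{\Lambda\eta b}{M^2}\le\frac{\eta b}\tau .$$

Together with (15) and (16) for $n=M$, this bounds the first term of (13).

For the second term, let

$$\Psi_m=\frac1\Lambda\sum_{m<n<M}\omega_nP_{m,n}=\frac{1-P_{m,M}}\lambda,$$

so that $\Psi_0=\Psi$. Summing (16) with the coefficients $\omega_n/\Lambda$ gives

$$u_M-u_1=-\Psi(A)r_1-\sum_{0<m<M}\Psi_m(A)g_m.$$

On $\Sigma$ we have $|\lambda\Psi_m|\lesssim1$, by (15). Also $|\Psi_m|\lesssim\tau$, by the first expression for $\Psi_m$ if $\tau|\lambda|\le1$ and by the second otherwise. Therefore

$$\|\Psi_m(A)v\|_\tau\lesssim\|v\|_0, \tag{17}$$

which completes the proof. ∎

### 4.3. Repeated cycles

The estimates for one cycle lose powers of $K$. The next lemma shows that these losses do not compound. We put $t_j=j\tau$.

**Lemma 5.** *Assume (H1)–(H4) and $\tau\le K^{-c_0}$. Let $\delta\ge0$, and let $v_0,\dots,v_J\in X$ satisfy*

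$$\|v_{j+1}-\varphi(A(t))v_j\|_\tau\lesssim\big(|t-t_j|+\sqrt\tau\big)\|v_j\|_1+\delta \tag{18}$$

*for all $j<J$ and all $t\ge0$ with $|t-t_j|\le K^{-C_2}$. If $c_0$ is large enough, then*

$$\|v_j\|_1\lesssim w_j:=e^{-\mu t_j}\|v_0\|_1+\delta,\qquad j\le J.$$

*The required $c_0$ and the implied exponent depend only on $d$, $C_2$ and the exponent in (18).*

*Proof.* We may assume $\delta>0$. Put $Y_1=\max_j\|v_j\|_1/w_j$ and $Y=\max_j\|v_j\|/w_j$. Note that $w_j\le w_i\le e^{\mu(t_j-t_i)}w_j$ for $i\le j$.

Let $p$ be an integer with $0\le p\le1/(K\tau)$. Then $|\varphi|^p\le e$ for $|\lambda|\le K$, and $|\varphi|^p\le(1+p\tau|\lambda|/32)^{-1}$ on $\Lambda S$. Thus every $A=A(t)$ satisfies

$$\|\varphi(A)^p\|_{0\to0}+\|\varphi(A)^p\|_{1\to1}+p\tau\|\varphi(A)^p\|_{0\to1}\lesssim1. \tag{19}$$

In particular $\|\varphi(A)^pv\|_1\lesssim\|v\|_\tau/(p+1)$. Over this range of $p$, $\sum1/(p+1)\lesssim1$.

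*The strong norm.* Let $s=n\tau\le\min(K^{-1},K^{-C_2})$, with $n\ge1$ an integer. Iterating (18) from $j-n$ to $j$, always with $t=t_j$, gives

$$\|v_j\|_1\lesssim s^{-1}\|v_{j-n}\|_0+\big((s+\sqrt\tau)Y_1+1\big)w_j.$$

For $j<n$ we start from $v_0$, and the first term is replaced by $\|v_0\|_1\le ew_j$. Using (H4) with $\rho=s^2$, we obtain

$$Y_1\lesssim(s+\sqrt\tau)Y_1+s^{-1-d}Y+1,$$

with an implied exponent independent of $s$. Take $s\in[K^{-C_3},2K^{-C_3}]$ with $C_3$ large, and then $c_0$ large. The first term is absorbed, and $Y_1\lesssim1+Y$.

*The weak norm.* Now take $s=n\tau\in[\sqrt\tau,2\sqrt\tau]$, $0\le p\le n$, $i+p\le J$ and $A=A(t_i)$. We claim that

$$\|v_{i+p}-\varphi(A)^pv_i\|_0\lesssim s(\sqrt\tau\,Y_1+1)w_i,$$

$$\|\varphi(A)^pv_i-e^{-p\tau A}v_i\|_0\lesssim\tau\|v_i\|_1,$$

$$\|e^{-p\tau A}v_i-E(t_{i+p},t_i)v_i\|\lesssim s^2\|v_i\|_1.$$

The first line follows from (18) and (19).

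The second follows from (12) and the bound $|\varphi^p-e^{-p\tau\lambda}|\le C\tau|\lambda|$ on the set in (H2). This bound is clear if $\tau|\lambda|>1$, since both terms then have modulus at most one. If $\tau|\lambda|\le1$, combine $|\varphi-e^{-\tau\lambda}|\le C\tau^2|\lambda|^2$ with

$$p\max(|\varphi|,|e^{-\tau\lambda}|)^{p-1}\le\frac C{\tau|\lambda|}.$$

The latter holds because the bounds on $|\varphi|^p$ preceding (19) also apply to $|e^{-\tau\lambda}|^p$.

The third line follows from Duhamel's formula and (H3). Indeed, for $0\le t\le s$, (H2) gives $\|e^{-tA}\|_{1\to1}\lesssim1$, and (H1) gives $\|A(t_i+t)-A\|_{1\to0}\lesssim s$.

Adding the three lines,

$$\|v_{i+p}-E(t_{i+p},t_i)v_i\|\lesssim s(\sqrt\tau\,Y_1+1)w_i.$$

We divide $[0,j]$ into stretches of $n$ cycles, the last possibly shorter, and propagate these defects by (H3):

$$\|v_j\|\lesssim e^{-2\mu t_j}\|v_0\|+(\sqrt\tau\,Y_1+1)\sum_{i<j,\ n\mid i}s\,e^{-2\mu(t_j-t_i)}w_i\lesssim(\sqrt\tau\,Y_1+1)w_j.$$

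Hence $Y_1\lesssim1+Y\lesssim1+\sqrt\tau\,Y_1$, and $Y_1\lesssim1$ for large $c_0$. ∎

**Theorem 1.** *There is $c_0=c_0(d)$ such that the following holds under (H1)–(H4) if $\tau\le K^{-c_0}$. Repeated $M$-cycles started at $U(0)$ are well defined and converge to a zero $u_*$ of $F$. Every iterate $u$ of cycle $j=0,1,\dots$ satisfies*

$$\|u-U(t_j)\|_1\lesssim\tau,\qquad \|u-u_*\|_1+\|F(u)\|_0\lesssim e^{-\mu t_j}.$$

*The first iterate $u^{(j)}$ of that cycle also satisfies $\|F(u^{(j)})\|_1\lesssim e^{-\mu t_j}$.*

*Proof.* Put $e_j=u^{(j)}-U(t_j)$ and $r^{(j)}=F(u^{(j)})$, so that $e_0=0$. Assume inductively that $\|e_j\|_1\le\tau^{3/4}$ for $j<J$.

Let $C_2=C_1+3$, $j<J$, $|t-t_j|\le K^{-C_2}$ and $A=A(t)$. On the ball of radius $\sqrt\tau$ about $U(t_j)$, (H1) gives

$$\|F'(u)-A\|_{1\to0}\le\eta:=K^2\big(|t-t_j|+\sqrt\tau\big)\le K^{-C_1}.$$

Consequently

$$r^{(j)}=-U'(t_j)+Ae_j+\xi,\qquad \|\xi\|_0\le\eta\|e_j\|_1+K\tau.$$

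The choices $r''=-U'(t_j)$ and $r''=r^{(j)}$ in Lemma 4 show that

$$b\lesssim\tau+\|e_j\|_1,\qquad b\le\tau\|r^{(j)}\|_1. \tag{20}$$

By the first bound, $\tau^{3/4}+K^{C_1}b\le\sqrt\tau$ for large $c_0$. Thus Lemma 4 applies, and

$$e_{j+1}=\varphi(A)e_j-\Psi(A)\xi+(\Psi(A)-\tau)U'(t_j)+\big[\tau U'(t_j)-U(t_{j+1})+U(t_j)\big]+\xi',$$

where $\|\xi'\|_\tau\lesssim\eta b$.

We estimate the terms on the right in $\|\cdot\|_\tau$. The second is $\lesssim\|\xi\|_0$ by (17). The third is $\lesssim\tau$ by (12), because $|\Psi-\tau|\lesssim\tau\min(1,\tau|\lambda|)$. The fourth is $\lesssim\tau$ by (H1). Hence the sequence $e_j$ satisfies (18) with $\delta=\tau$. Lemma 5 gives $\|e_J\|_1\lesssim\tau$, which is at most $\tau^{3/4}$ for large $c_0$. This closes the induction.

By (13) and the second bound in (20), the sequence $r^{(j)}$ satisfies (18) with $\delta=0$. Moreover $\|r^{(0)}\|_1\lesssim1$, by (H1) and (H4). Lemma 5 now gives $\|r^{(j)}\|_1\lesssim e^{-\mu t_j}$.

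By Lemma 4, the corrections made during cycle $j$ have total norm $\lesssim\tau e^{-\mu t_j}$. Their sum over this and all later cycles is $\lesssim e^{-\mu t_j}$. Since $\|F'\|_{1\to0}\lesssim1$ on the balls considered, all the claims follow. ∎

## 5. Results

### 5.1. The linearized difference operator

We return to the discretization of Sect. 2.1 and assume (A1)–(A3). From now on, constants $C$ may depend on the problem and on $\Lambda_0$, but not on $N$ or $t$.

**Lemma 6.** *Let $A=A(t)$ or $A=A_*:=\lim_{t\to\infty}A(t)$. There is $C_0\ge1$ such that, for large $N$,*

$$\|v\|_1\le C\log N\,(\|v\|_0+\|Av\|_0),\qquad \|(A-\lambda)^{-1}\|_{0\to0}\le\frac{C}{\vartheta^{1+d/2}|\lambda|}.$$

*The second bound holds whenever $0<\vartheta\le1$, $|\arg\lambda|\ge\vartheta$ and $C_0\vartheta^{-2}\le|\lambda|\le\Lambda$.*

*Proof.* The operator $D_{ij}$ is the average of $D_i^{-\varsigma_i}D_j^{\varsigma_j}$ over $\varsigma\in\{+,-\}^d$. Extend $v\in X$ by zero and define

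$$Q(v)=2^{-d}\sum_\varsigma\sum_{i,j}\langle a_{ij}D_j^{\varsigma_j}v,D_i^{\varsigma_i}v\rangle .$$

By (A2), $Q(v)$ is real and at least $a_0\|\nabla_hv\|^2$, where $\nabla_h$ collects the forward differences.

Fix a node $x_0$ and let $\psi(x)=e^{-\gamma\operatorname{dist}(x,x_0)}$, with $0\le\gamma\le1/h$. The function $\psi^{\mp1}D_i^{\varsigma_i}(\psi^{\pm1}v)$ differs from $D_i^{\varsigma_i}v$ by $O(\gamma)$ times a shift of $v$. Summation by parts therefore gives

$$|\langle\psi A\psi^{-1}v,v\rangle-Q(v)|\le C(1+\gamma)\|\nabla_hv\|\|v\|+C(1+\gamma)^2\|v\|^2. \tag{21}$$

Put $\sigma=|\lambda|$. Since $|\arg\lambda|\ge\vartheta$,

$$\big|Q(v)-\lambda\|v\|^2\big|\ge\sin(\vartheta/2)\big(Q(v)+\sigma\|v\|^2\big).$$

Let $\gamma\le c_1\vartheta\sqrt\sigma$ with $c_1$ small, and set $C_0=c_1^{-2}$. Then $\gamma h\le1$, and the right side of (21) is at most half of this lower bound. Hence $A-\lambda$ is invertible, and

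$$\|\psi(A-\lambda)^{-1}g\|\le C(\vartheta\sigma)^{-1}\|\psi g\|. \tag{22}$$

Write $R_\sigma=(A+\sigma)^{-1}$. The case $\vartheta=1$ of (22) shows that $\sigma R_\sigma$ is bounded in all these weighted norms.

Fix an integer $q\ge2$ with $2q>2+d/2$, and let $\rho=\sigma^{-1/2}$. Local elliptic regularity, proved in Appendix A, gives

$$\max_{j\le2}\rho^j|\nabla_h^jv(x_0)|\le C\rho^{-d/2}\sum_{i=0}^q\|\mathbf 1_B\,(\rho^2A)^iv\|, \tag{23}$$

where $B$ is a ball of radius $C\rho$ about $x_0$. Take $\gamma=c_1\vartheta/\rho$, so that $\psi\ge1/C$ on $B$. Apply (23) to $v=(\sigma R_\sigma)^qg$, noting that $\rho^2A\,\sigma R_\sigma=I-\sigma R_\sigma$. This yields

$$\max_{j\le2}\rho^j|\nabla_h^jv(x_0)|\le C\rho^{-d/2}\|\psi g\|\le C\vartheta^{-d/2}\|g\|_0. \tag{24}$$

With $\vartheta=1$ we conclude, for $C_0\le\sigma\le\Lambda$, that

$$\|(\sigma R_\sigma)^q\|_{0\to0}\le C,\qquad \|(\sigma R_\sigma)^q\|_{0\to1}\le C\min(\sigma,\Lambda).$$

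For $\sigma>\Lambda$ the same bounds follow from the Neumann series and $\|v\|_1\le4N^2\|v\|_0$. The identity

$$R_s=(q-1)\int_s^\infty(\sigma-s)^{q-2}R_\sigma^q\,d\sigma$$

then gives $\|R_s\|_{0\to0}\le C/s$ and $\|R_s\|_{0\to1}\le C\log N$ for $s\ge C_0$. Taking $s=C_0$ proves the first claim.

For the second, iterate the resolvent identity:

$$(A-\lambda)^{-1}=\sum_{i=0}^{q-1}(\sigma+\lambda)^iR_\sigma^{i+1}+(\sigma+\lambda)^qR_\sigma^q(A-\lambda)^{-1}.$$

The sum has norm at most $C/\sigma$. The last term has norm at most $C\vartheta^{-1-d/2}/\sigma$, as we see by inserting (22) between the two inequalities of (24). ∎

**Lemma 7.** *There is $\mu\in(0,1]$, independent of $N$, such that (H1)–(H4) hold with $K=(\log N)^{d+3}$ for all large $N$ and all $M=2^k$ with $4\le M\le N$.*

*Proof.* Hypothesis (H1) follows from (A1) and Taylor's formula, since $\|\cdot\|_1$ controls every argument of $f$.

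For (H4), let $|v|$ attain its maximum at $x_0$. Then $|v|\ge\|v\|_0-\rho\|v\|_1$ at all nodes within $\ell^1$-distance $\rho$ of $x_0$. These nodes carry a volume of at least $\rho^d/C$, which gives the second inequality. The first is immediate.

For (H2), let $\vartheta=1/(40k)$. By Lemma 6 and $\|A\|_{0\to0}\le\Lambda/4$, the eigenvalues lie inside

$$\{|\lambda|\le K\}\cup\{|\lambda|\le\Lambda/2,\ |\arg\lambda|\le\vartheta\}.$$

On the boundary of this set the resolvent is bounded by $Ck^{1+d/2}/|\lambda|$, and $\oint|d\lambda|/|\lambda|\le C\log N$. Cauchy's formula and the first part of Lemma 6 give (H2).

It remains to prove (H3). By (21) with $\gamma=0$, we have $\|E(t,s)v\|\le e^{C'(t-s)}\|v\|$ for some $C'$. It therefore suffices to find $T$ such that $E(t+T,t)$ has $L^2$ norm at most $1/2$ for all large $t$ and $N$.

The operator $-\mathcal L_*$ has compact resolvent and generates an analytic semigroup in $L^2$. By (A3) this semigroup decays exponentially. Choose $T>1$ so that its norm is at most $e^{-C'}/4$ from time $T-1$ on.

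Suppose that this $T$ fails. Then there are $N_i\to\infty$, $s_i\to\infty$ and solutions of $v_i'(s)+A(s_i+s)v_i(s)=0$ with $\|v_i(0)\|=1$ and $\|v_i(T)\|>1/2$. Hence $\|v_i\|\ge e^{-C'}/2$ on $[T-1,T]$.

By (21) and the equation, their multilinear interpolants are bounded in $L^2(0,T;H^1_0)$, with time derivatives bounded in $L^2(0,T;H^{-1})$. Such a sequence is precompact in $L^2(0,T;L^2)$, by the Aubin–Lions lemma [16]. By consistency, a limit $v$ solves $v'+\mathcal L_*v=0$ with $\|v(0)\|_{L^2}\le1$. The norm of an interpolant differs from the discrete norm by $O(h\|\nabla_hv_i\|)$. Thus $\|v\|_{L^2}\ge e^{-C'}/2$ almost everywhere on $[T-1,T]$, contradicting the choice of $T$. ∎

### 5.2. Number of sweeps

**Theorem 2.** *There is $c=c(d)$ with the following property. Under (A1)–(A3), there are $N_0$ and $\mu_0>0$, depending on the problem, on $U_0$ and on $\Lambda_0$, such that if*

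$$N\ge N_0,\qquad 4\le M=2^k\le N/(\log N)^c,$$

*then the SRJ iteration (3)–(4), started at $U_0$, converges to a solution $u_*$ of $F(u)=0$. Moreover:*

1. *After any number $n$ of sweeps, the iterate $u^n$ satisfies*
$$\|u^n-u_*\|_1+\|F(u^n)\|_0\le(\log N)^c\exp\left(-\mu_0\,nM/N^2\right).$$
2. *Every iterate $u$ of cycle $j$ satisfies $\|u-U(j\tau)\|_1\le(\log N)^c(M/N)^2$.*
3. *The limit satisfies $\|u_*-U_*\|_1\le(\log N)^ch^2$.*

*Proof.* By Lemma 7 and (6), Theorem 1 applies when $c$ is large. It gives the second claim at once. It also gives the first, with $\mu_0=\mu/(16\Lambda_0)$, because $u^n$ belongs to a cycle with $t_j\ge nM/(16\Lambda)-1$.

For the third claim, let the initial time tend to infinity in (H3). This gives $\|e^{-sA_*}v\|\le Ke^{-2\mu s}\|v\|$, and hence $\|v\|\lesssim\|(A_*-\lambda)v\|$ for $\operatorname{Re}\lambda\le\mu$. Combining this with (H2), and with (H4) for a small $\rho$, we obtain

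$$\|v\|_1\lesssim\|(A_*-\lambda)v\|_0\qquad(\operatorname{Re}\lambda\le\mu,\ |\lambda|\le K). \tag{25}$$

Take $v=u_*-U_*$, for which $\|v\|_1\lesssim\tau$ by Theorem 1. In the limit $t\to\infty$, (H1) gives $\|A_*v\|_0\lesssim h^2+\tau\|v\|_1$. Now (25) with $\lambda=0$ yields $\|v\|_1\lesssim h^2$, provided $c$ is large. ∎

With the largest admissible $M$, a tolerance $\varepsilon\le1/2$ is thus reached in at most $N(\log N)^{c+1}\log(1/\varepsilon)$ sweeps for large $N$. The largest weight is then of order $N^2/(\log N)^{2c}$. Nevertheless, the iterate that immediately follows it is still within $(\log N)^{-c}$ of the flow, second differences included.

Near the solution, longer cycles remove the logarithms from the cost of each further digit.

**Theorem 3.** *Under (A1)–(A3) there are $c_2>0$ and $C$, depending on the problem, such that the following holds for large $N$. Run the scheme of Theorem 2 with the largest admissible $M$ until $j\tau\ge(\log N)^2$. Then continue with $M$-cycles for which $c_2N/2<M\le c_2N$. For every $0<\varepsilon\le1/2$, all iterates after*

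$$N(\log N)^{c+3}+CN\log(1/\varepsilon)$$

*sweeps satisfy $\|u-u_*\|_1+\|F(u)\|_0\le\varepsilon$.*

*Proof.* The first stage takes $O(N(\log N)^{c+2})$ sweeps. By Theorems 1 and 2, it ends with $\|u-U_*\|_1+\|F(u)\|_1\le h$.

From now on $M$, $k$, $\tau$, $S$ and $\varphi$ refer to the second stage. Thus $\tau$ is comparable to the constant $c_2^2/\Lambda_0$. Put $\vartheta(\lambda)=\max\big(1/(40k),\sqrt{C_0/|\lambda|}\big)$ and

$$\Sigma_*=\{|\lambda|\le4C_0,\ \operatorname{Re}\lambda\ge\mu\}\cup\{4C_0\le|\lambda|\le\Lambda/2,\ |\arg\lambda|\le\vartheta(\lambda)\}.$$

Lemma 6, (25) and $\|A_*\|_{0\to0}\le\Lambda/4$ show that the eigenvalues of $A_*$ lie inside $\Sigma_*$, and that its resolvent is $\lesssim1/|\lambda|$ on the boundary. After replacing $K$ by a fixed power of itself, $A_*$ is therefore regular on $\Sigma_*$.

Take $c_2$ so small that $M^2\le\Lambda/(64C_0)$. Then $\tau\le1/16$, the second part of $\Sigma_*$ lies in $\Lambda S$, and $\tau|\lambda|\le1$ on the first part. On the first part, $|\varphi|\le e^{-\mu\tau}+C\tau^2$. On the second, (8) applies. Decreasing $c_2$ if necessary, we obtain $|\varphi|\le1-2c_3$ on $\Sigma_*$, with $c_3>0$ independent of $N$. Hence $\|\varphi(A_*)^p\|_{1\to1}\lesssim(1-2c_3)^p$.

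On the ball of radius $\sqrt h$ about $U_*$, (H1) gives $\|F'-A_*\|_{1\to0}\lesssim\sqrt h$. As long as Lemma 4 can be applied inside this ball, the residuals at the start of successive cycles satisfy

$$\|r^{(j+1)}-\varphi(A_*)r^{(j)}\|_1\lesssim\sqrt h\,\|r^{(j)}\|_1.$$

Any fixed power of $K$ times $\sqrt h$ tends to zero. Variation of constants and induction therefore give $\|r^{(j)}\|_1\lesssim h(1-c_3)^j$. By Lemma 4, the corrections in cycle $j$ obey the same bound. The total displacement is $\lesssim h$, so the lemma remains applicable at every cycle.

The limit is a zero of $F$ in the ball, and by (25) the only such zero is $u_*$. Errors and residuals in cycle $j$ are at most $(1-c_3)^j$ for large $N$, and each cycle has fewer than $c_2N$ sweeps. ∎

The power of $N$ in these theorems cannot be lowered. Consider the Poisson equation on the slab, with zero wall values and $U_0=0$. Take a smooth, non-negative, non-zero source supported in $1/8\le x_d\le1/4$. Each sweep enlarges the support of the iterate by at most one layer of nodes. Whatever the weights, the iterate vanishes for $x_d\ge3/4$ during the first $\lfloor N/2\rfloor$ sweeps, whereas the solution is positive throughout the interior.

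## 6. Examples

We give three scalar equations on $\mathbb T^d$ for which no smallness condition is needed. The initial guess, the coefficients and the source $s(x)$ are smooth.

In each case the linearization has $b_0\ge b_*>0$ along the flow. The maximum principle then gives $|\partial_tU|\le Ce^{-b_*t}$, hence uniform convergence, and it also gives (A3). It remains to check uniform ellipticity and a uniform Hölder bound on the quantities that enter $f$ non-linearly. Schauder estimates then bound all derivatives and continue the solution for all time. The parabolic estimates used below can be found in [17].

### 6.1. Lichnerowicz equation

Consider $-\Delta U+a(x)U^5-b(x)U^{-7}=0$ with $a,b>0$, a model for the Hamiltonian constraint of general relativity. Small positive constants are subsolutions and large ones are supersolutions, so the flow remains in a compact subinterval of $(0,\infty)$. It solves a heat equation with bounded source and is therefore uniformly Hölder continuous. Theorems 2 and 3 apply to every $U_0>0$.

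### 6.2. Capillarity equation

Consider

$$U-\operatorname{div}\frac{\nabla U}{\sqrt{1+|\nabla U|^2}}=s(x).$$

Along the flow, $w=\partial_iU$ satisfies $\partial_tw-\operatorname{div}(a\nabla w)+w=\partial_is$ with $a$ positive definite. The maximum principle bounds $\nabla U$, which makes $a$ uniformly elliptic. Bounded solutions of such equations are uniformly Hölder continuous, by the De Giorgi–Nash theorem. Theorems 2 and 3 apply to every $U_0$.

### 6.3. Monge–Ampère equation

Consider $U-\log\det(I+\nabla^2U)=s(x)$. Since $U$ and $\partial_tU$ are bounded, the determinant stays between positive constants. By concavity of $\log\det$, each pure second derivative $w=\partial_{ee}U$ satisfies

$$\partial_tw-\sum_{i,j}a_{ij}\partial_i\partial_jw+w\le\partial_{ee}s,\qquad a=(I+\nabla^2U)^{-1}.$$

The eigenvalues of $I+\nabla^2U$ are thus bounded above, and hence also away from zero. The equation is uniformly parabolic and concave in $\nabla^2U$, so the Evans–Krylov theorem gives a uniform Hölder bound on $\nabla^2U$.

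Theorems 2 and 3 apply to every $U_0$ with $I+\nabla^2U_0>0$. In particular, for large $N$ the matrix $I+(D_{ij}u)$ stays positive definite at every node after every sweep, without any safeguard in the algorithm.

## 7. Conclusions and future work

Under (A1)–(A3), changing only the relaxation weight gives a solver for non-linear elliptic systems with a nearly optimal number of sweeps. No Jacobian, inner product or earlier iterate is used. The weights and their order are given by (4) and depend only on the cycle length.

The result has limitations. It is asymptotic and assumes exact arithmetic. The exponent $c$ produced by the proof is large, and we have not tested the schemes numerically. On the slab the initial guess must be compatible with the wall data. Corners and boundaries imposed through masks, as in the Grad–Shafranov test of ACCA, are not covered, although Theorem 1 applies to any discretization for which (H1)–(H4) can be verified.

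We do not know whether the logarithms in the first stage can be removed. Letting the exponent in (4) depend on $\nu(n)$ seems a natural way to try.

## Appendix A. Local regularity of the difference operator

We prove (23) by the classical method of difference quotients; see [18] for interior estimates of this kind. Let $|v|_p$ be the sum of the discrete $L^2$ norms of all forward differences of order at most $p$ with stencil in $\Omega$. We first show that, for $v\in X$ and $p\ge0$,

$$|v|_{p+2}\le C\big(|Av|_p+|v|_{p+1}\big), \tag{A.1}$$

where in $|Av|_p$ only stencils of interior nodes need be counted.

Let $D'$ be a product of $p+1$ differences in periodic directions. Then $D'v\in X$, and we may apply (21) to it with $\gamma=0$. The commutator $AD'-D'A$ involves differences of order at most $p+2$. In $\langle D'Av,D'v\rangle$ we move one difference to the second factor. This gives

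$$\|\nabla_hD'v\|^2\le C|v|_{p+2}\big(|Av|_p+|v|_{p+1}\big),$$

which controls all differences of order $p+2$ with at most one factor normal to the walls.

For the remaining differences, we solve the definition of $Av$ for $D_{dd}v$, using that $a_{dd}$ is invertible, and take $p$ further differences. A difference of order $p+2$ with $j\ge2$ normal factors is thereby expressed through differences of $Av$, terms of lower order, and terms with fewer normal factors. Induction on $j$ and Young's inequality prove (A.1).

To localize, put $[v]_{p,B}=\sum_{j\le p}\rho^j\|\mathbf 1_B\nabla_h^jv\|$, and recall that $h\le C\rho$ and $\rho\le1$. Let $B\subset B'$ be concentric balls whose radii are suitable multiples of $\rho$. Let $\zeta$ be a smooth cutoff between them, with $j$-th derivatives of size $O(\rho^{-j})$.

At an interior node, $\rho^2(A(\zeta v)-\zeta Av)$ is a combination of neighbouring values of $v$ and $\rho\nabla_hv$. The coefficients have $j$-th differences of size $O(\rho^{-j})$. Applying (A.1) to $\zeta v$ therefore gives

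$$[v]_{p+2,B}\le C\big([\rho^2Av]_{p,B'}+[v]_{p+1,B'}\big).$$

Applying (21) to $\zeta v$, and summing the commutator term by parts, gives

$$[v]_{1,B}\le C\big([\rho^2Av]_{0,B'}+[v]_{0,B'}\big).$$

We iterate these two inequalities for $v,Av,\dots,A^{q-1}v\in X$, enlarging the ball a bounded number of times. The result is

$$[v]_{2q,B}\le C\sum_{i=0}^q[(\rho^2A)^iv]_{0,B''}$$

for a ball $B''$ of radius $C\rho$. Since $2q>2+d/2$, the discrete Sobolev inequality bounds the left side of (23) by $C\rho^{-d/2}[v]_{2q,B}$. This proves (23).
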